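# Faster Rates from Censoring Subsampling: Exact Efficiency Bounds and Optimal Designs for Weibull Reliability Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censoring subsampling keeps all $n_0$ failures in a reliability data set and only $m$ censored units. When $m\ll n_0$, the usual weighted likelihood estimator has variance of order $1/m$. This article asks how much information the retained records really hold when the censoring distribution is unknown. For Weibull lifetimes with shape $\beta$, and censoring that can occur from age zero, the answer is far more than $m$. Under uniform sampling with $m\gg n_0^{1/(\beta+2)}$, the optimal variance for $\beta$ has order $n_0^{-1/(\beta+1)}m^{-\beta/(\beta+1)}$, and additional L-optimal draws contribute nothing to first order. Without truncation, the best adaptive design samples only the earliest censored units and achieves order $n_0^{-2/(\beta+2)}m^{-\beta/(\beta+2)}$. Both local minimax constants are found in closed form, and explicit data-driven estimators come arbitrarily close to them.

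**Keywords:** Subsampling design; Heavy censoring; Local minimax risk; Weibull distribution.

## 1. Introduction

Field data on reliable products, such as hard drives, consist mostly of units that have not failed. Ruan et al. (2024) reduce such data by a method called RDCS. It keeps the $n_0$ failures, draws $m=r-n_0$ censored units, and maximizes an inverse-probability-weighted likelihood. The drawing probabilities mix an L-optimal rule with a small uniform component that is added for stability.

Their theory assumes $n_0/r\to0$, although one of their experiments already has $n_0=700$ and $m=300$. The opposite regime, $m\ll n_0$, also arises in warranty studies, where failures are reported automatically but survivors must be followed up (Suzuki, 1985; Kalbfleisch and Lawless, 1988; Hu and Lawless, 1996).

Existing work optimizes the probabilities or the subsample size for a weighted estimator (Keret and Gorfine, 2023; Agassi et al., 2024), or derives information bounds at a fixed sampling fraction (Robins et al., 1994; Nan et al., 2004). These results concern constants. They leave open whether $m^{-1/2}$ is the right *rate*, and which censored units should be kept for an efficient analysis.

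This article answers both questions for the Weibull model, with three contributions. (i) It determines the exact local minimax risk for the records retained by RDCS, which is of smaller order than the risk of the weighted estimator. (ii) For untruncated data, it determines the exact optimal risk over all sequentially adaptive designs. (iii) It gives two algorithms whose variances approach these bounds. To my knowledge, the rates and constants are new.

Section 2 describes the schemes and the estimator. Section 3 gives the efficiency bound, and Section 4 the optimal design and the algorithms. Section 5 works an example, and Section 6 compares the results with earlier work. Proofs are in the appendix.

## 2. The Subsampling Schemes and the Estimator

### 2.1 Notations and Problem Formulation

There are $n$ independent units. Unit $i$ enters observation at age $l_i\in[0,\tau)$, with $l_i=0$ if it is not truncated, and is due to be censored at age $c_i\in(l_i,\tau]$. The law $G$ of $(l_i,c_i)$ is unknown. Given this pair, the lifetime has hazard $h(t)=\lambda\beta t^{\beta-1}$ on $(l_i,\infty)$. Put $H(t)=\lambda t^\beta$.

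The record of a unit is $(l_i,t_i,\delta_i)$, where $t_i$ is its exit age and $\delta_i=1$ marks a failure. As in Ruan et al., $c_i$ is not recorded for a failed unit. Write $n_1=n-n_0$, $\alpha=P(\delta_i=0)$ and $\mu=n\lambda$. The number of failures has order $\mu$.

### 2.2 Two Classes of Censoring Subsampling

Both classes keep every failure.

**Mixture schemes.** Make $m$ independent draws, with replacement, from the censored units. Each draw is uniform with probability $\xi$, and otherwise has probabilities proportional to $p(l_i,t_i)$. The type of each draw is recorded. The function $p=p_n\ge0$ is nonrandom and satisfies $p(l,t)\le Ct^\kappa$ for some fixed $C,\kappa>0$. Its mean for a censored unit is bounded away from zero. RDCS with its pilot value held fixed is of this form (Appendix A.1).

**Sequential schemes.** After recording the failures, visit the censored units in turn and retain unit $i$ with probability $\pi_i(l_i,t_i)$. The function $\pi_i$ may depend on everything recorded so far and on external randomization. At most $m$ censored units may be retained. Pilot samples and adaptive Poisson sampling are allowed.

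The analyst knows $n$, the scheme and the retained records, but no totals over discarded units. Some such restriction is needed for the question to be about subsampling: in the exponential model, for instance, one total determines the full-data MLE.

### 2.3 Early-Age Estimator

The estimator uses only untruncated units. Give each failure weight $w_i=1$ and each censored unit weight $w_i=R_i/\pi_i$, with $0/0=0$, where:

- In a mixture scheme with $m_u$ uniform draws, $R_i$ counts the *uniform* draws of unit $i$, $\pi_i=m_u/n_1$, and $\check n=\sum_{l_i=0}w_i$.
- In the sequential scheme of Section 4, $R_i$ is Bernoulli$(\pi_i)$ and $\check n=n$.

Let $F(t)$ count the untruncated failures up to age $t$, and set

$$\check Y(t)=\check n-\sum_{l_i=0}w_i1\{t_i<t\},\qquad \check H(t)=\int_0^t\frac{dF}{\check Y}.$$

For a kernel $k$ with compact support in $(0,\infty)$ and a bandwidth $b$, define

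$$\hat\beta=-\frac{\int (t/b)\,k'(t/b)\,d\check H(t)}{\int k(t/b)\,d\check H(t)}. \tag{1}$$

With $H$ in place of $\check H$, integration by parts shows that this ratio is exactly $\beta$.

A small bandwidth helps for the following reason. About $\mu b^\beta$ failures occur before age $b$, contributing variance of order $1/(\mu b^\beta)$. Only a fraction of order $b$ of the units is censored by then, and uniform draws estimate that fraction with variance of order $b/m$. Both terms can be made much smaller than $1/m$.

## 3. Theoretical Supports

**Assumption 1.** The shape $\beta>0$ and the law $G$ are fixed, and $\lambda=\lambda_n$ has a finite limit. Moreover, $m\to\infty$ and $m/\mu\to0$.

**Assumption 2.** The untruncated fraction $q=P(l_i=0)$ is positive. Given $l_i=l$, the censoring age has a hazard rate $g(t\mid l)\ge g_{\min}>0$ on $(l,\tau)$, and possibly an atom at $\tau$. As $t\downarrow0$, $g(t\mid0)\to g_0<\infty$.

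**Assumption 3.** $m^{\beta+2}/\mu\to\infty$. If $q<1$, then also $\beta>1/2$.

Assumption 1 covers both a fixed censoring rate and the heavy-censoring limit $\lambda_n\to0$. A positive $g_0$ is natural when installation continues until the data are collected. The rate condition in Assumption 3 ensures that many sampled censored units fall within the bandwidth.

To define efficiency, let $\mathcal U_n(\rho)$ consist of all $(\beta^*,\lambda^*,G^*)$ with

$$|\beta^*-\beta|\log(\mu/m)\le\rho,\qquad|\log(\lambda^*/\lambda)|\le\rho,\qquad|\log(dG^*/dG)|\le\rho .$$

The *risk at level $N$* is

$$\lim_{M\to\infty}\ \lim_{\rho\downarrow0}\ \liminf_{n\to\infty}\ \inf_T\ \sup_{\mathcal U_n(\rho)}E\min\{N(T-\beta^*)^2,M\}, \tag{2}$$

where $T$ ranges over all estimators. Every result below also holds with $\limsup$ in place of $\liminf$. A *local sequence* is a parameter sequence in $\mathcal U_n(\rho_n)$ with $\rho_n\to0$.

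### 3.1 Properties of the Weighted Likelihood Estimator

**Proposition 1.** *Under Assumptions 1–2, consider a mixture scheme with $\xi>0$. The weighted likelihood estimator $\tilde\beta_c$ of Ruan et al., with its exact weights, satisfies $\sqrt m(\tilde\beta_c-\beta)/\sigma_n\xrightarrow{d}\mathcal N(0,1)$, where $\sigma_n$ is bounded away from zero and infinity.*

### 3.2 The Efficiency Bound for Mixture Schemes

Put $\nu=\beta/(\beta+1)$ and

$$b_1=\Big(\frac{\xi m}{\alpha g_0\mu}\Big)^{1/(\beta+1)},\qquad N_1=q\mu b_1^\beta=q\,\mu^{1-\nu}\Big(\frac{\xi m}{\alpha g_0}\Big)^{\nu}.$$

**Theorem 1.** *Under Assumptions 1–3, every mixture scheme with $\xi\in(0,1]$ has risk $1/J_1$ at level $N_1$, where*

$$J_1=\frac{\Gamma(1+\nu)^3\,\Gamma(1-\nu)}{\beta^2\{\nu(1-\nu)\}^{\nu}}.$$

Since $N_1/m\asymp(\mu/m)^{1/(\beta+1)}\to\infty$, the weighted likelihood estimator has asymptotic efficiency zero. The bound also does not involve $p$. To first order, the only useful censored records are those from the uniform component.

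The optimal kernel is

$$k_1(x)=2\nu(1-\nu)\int_0^1(1-s)^{\nu-1}\,\mathsf K_0\Big(2\sqrt{\nu(1-\nu)\,s\,x^{\beta+1}}\Big)ds,$$

where $\mathsf K_0$ is the modified Bessel function of the second kind.

When $\beta>1$, the L-optimal rule allows $\kappa>1$. Dropping the uniform component can then remove the whole polynomial gain.

**Proposition 2.** *Under Assumptions 1–2, suppose $\xi=0$, $\kappa>1$ and $m^{\beta+2}/\mu^2\to\infty$. Then the risk at level $m\log^2(\mu/m)$ is positive.*

**Remark 1.** The gain also occurs for exponential lifetimes. Under Assumptions 1–3 with $q=\xi=1$ and $\beta=1$ known, the analogue of (2) for $\log\lambda$ equals $1$ at level $\{\mu m/(\alpha g_0)\}^{1/2}$. The optimal relative error for the failure rate therefore has order $(n_0m)^{-1/4}$.

## 4. Optimal Subsampling Strategies

### 4.1 Optimal Censoring Subsampling Strategy

Put

$$b_2=\Big(\frac{m}{g_0^2\mu}\Big)^{1/(\beta+2)},\qquad N_2=\mu b_2^\beta,\qquad x_0=\Big\{\frac{(\beta+1)^3(\beta+2)}{\beta}\Big\}^{1/(\beta+2)}.$$

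**Theorem 2.** *Suppose Assumptions 1–2 hold with $q=1$, and let the infimum in (2) run over all sequential schemes as well as all estimators. The risk at level $N_2$ is $1/J_2$, where*

$$J_2=\frac{x_0^\beta}{\beta^2(\beta+1)}.$$

Here $m$ may grow arbitrarily slowly. The optimal kernel is

$$k_2(x)=\{\log(x_0/x)-1+x/x_0\}\,1\{x<x_0\},$$

and the bound is approached by retention probabilities that approximate

$$\pi(t)\propto t^\beta\Big\{\log\frac{t_0}{t}-1+\frac t{t_0}\Big\}1\{t<t_0\},\qquad t_0=x_0b_2\to0 .$$

The L-optimal probabilities vanish as the censoring age tends to zero. The efficient design concentrates its budget on those young units.

### 4.2 Practical Algorithms

Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ equal to one near zero. For a constant $K>2$, let $k_{j,K}(x)=k_j(x)\chi(K^{-1}\log x)$. With $A=(\beta+1)/(\beta x_0)$, define

$$f_{1,K}\equiv1,\qquad f_{2,K}(x)=\Big(1-\frac2K\Big)\frac{x^\beta k_2(x)}{A}+\frac{1\{x\le2x_0\}}{2Kx_0}.$$

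Given $m_u$ censored units chosen without regard to their records, let $S$ count those that are untruncated and have $t_i\le m^{-1/4}$. Put $\check g=n_1Sm^{1/4}/(\check n m_u)$.

> **Algorithm 1 (mixture scheme).**
> 1. *Bandwidth.* Compute $\check g$ from the uniform draws, and set $\check b=\inf\{t:F(t)\check g t\ge\check n m_u/n_1\}$.
> 2. *Pilot shape.* Set $\check\beta=\log_2\{F(2\check b)/F(\check b)\}$.
> 3. *Estimation.* Evaluate (1) with bandwidth $\check b$ and kernel $k_{1,K}$ computed at $\check\beta$.

> **Algorithm 2 (optimal sequential scheme).**
> 1. *Pilot.* Retain the first $m_u=\lceil\sqrt m\rceil$ censored units and compute $\check g$. Set $\check b=\inf\{t:F(t)\check g^2t^2\ge m\}$, and compute $\check\beta$ as above.
> 2. *Subsampling.* For every censored unit, including the pilot units, draw $R_i$ independently with $\pi_i=\min\{1,\,m f_{2,K}(t_i/\check b)/(n\check g\check b)\}$, where $f_{2,K}$ is computed at $\check\beta$. Retain those with $R_i=1$, stopping if the budget is exhausted.
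> 3. *Estimation.* Evaluate (1) with bandwidth $\check b$ and kernel $k_{2,K}$ computed at $\check\beta$.

Write $dx^\beta=\beta x^{\beta-1}dx$. To a kernel $k$ associate

$$\psi=-(k+xk'/\beta),\qquad \Psi(x)=x^\beta k(x)=\int_x^\infty\psi\,dx^\beta,$$

$$V(k,f)=\frac{\int\psi^2dx^\beta+\int(\Psi^2/f)\,dx}{\{\int(\Psi/x)\,dx\}^2}.$$

**Proposition 3.** *For $j=1,2$, under the conditions of Theorem $j$ and along every local sequence, Algorithm $j$ satisfies*

$$\sqrt{N_j}\,(\hat\beta-\beta^*)\xrightarrow{d}\mathcal N(0,V_{j,K}),\qquad V_{j,K}=V(k_{j,K},f_{j,K}).$$

*Moreover, $F(\check b)/N_j\to1$ in probability, and $V_{j,K}\to1/J_j$ as $K\to\infty$.*

**Remark 2.** For $q=1$, the gain extends to the lifetime distribution. Put $\hat H(t)=\check H(\check b)(t/\check b)^{\hat\beta}$. Proposition 3 and Lemma 2 give, for each fixed $t>0$,

$$\log\{\hat H(t)/H(t)\}=(\hat\beta-\beta)\log(t/\check b)+O_p(N_j^{-1/2})=o_p(m^{-1/2}).$$

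### 4.3 Variance Estimation

The constant $V_{j,K}$ is a known continuous function of $\beta$. Hence $V_{j,K}(\check\beta)/F(\check b)$ consistently estimates the asymptotic variance of $\hat\beta$, using only the subsample. It gives Wald intervals that are valid along every local sequence.

## 5. A Worked Example

Suppose there is no truncation, censoring is uniform on $(0,1)$, the unknown shape equals one, and $\lambda\to0$. Then $n_0\sim\mu/2$, $J_1=\pi^2/4$ and $J_2=3^{1/3}$. For $n_0^{1/3}\ll m\ll n_0$, expansion (7) and the two theorems give the following leading terms.

| Sampling | Analysis | Asymptotic variance for $\beta$ |
|---|---|---|
| Uniform | Weighted likelihood | $16/(135m)$ |
| Uniform | Efficient | $4/(\pi^2\sqrt{2n_0m})$ |
| Optimal | Efficient | $(12n_0^2m)^{-1/3}$ |

## 6. Conclusion

When all failures are kept, a small sample of censored units supports estimation at a rate faster than $m^{-1/2}$. The optimal design for an efficient analysis differs sharply from the optimal design for the weighted likelihood.

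Three comparisons locate these results. (i) Wang et al. (2021) improve on weighting in rare-event logistic regression by a likelihood correction, which reduces the variance constant. Su and Wang (2025) obtain faster rates in the Cox model by using full-data moments. The gain here uses no such moments. (ii) Hoshino et al. (2026) use the earliest events to identify the scale of an event-time distribution when censoring times are missing. They observe the censoring times of some or all failed units, and their variance bounds are at the usual root-$n$ scale. The idea of combining a sample from a distribution with a sample whose density involves its tail appears in Vardi (1989). (iii) Estimator (1) adapts the kernel tail-index estimators of Csörgő et al. (1985). Worms and Worms (2014) use product-limit weights in Hill-type estimators, and Drees (2001) gives minimax bounds for tail indices. The new elements are the trade-off against subsampling noise, its exact solution, and the resulting design.

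Several limits remain. The lower bounds do not cover the release of full-data totals, including the normalizing sum of the L-optimal probabilities. Theorem 2 excludes truncation, and Assumption 2 excludes data in which every unit is truncated, such as the simulations of Ruan et al. The estimator relies on the Weibull form at young ages, and its finite-sample performance has not been tested here.

## Appendix

### A.1 Justification for the Conditions on $p$

With scale $\eta=\lambda^{-1/\beta}$, the gradient of $H$ in $(\beta,\eta)$ is $\nabla H(t)=\lambda t^\beta(\log(t/\eta),-\beta/\eta)$. The L-optimal probabilities at $(\beta,\eta)$ are proportional to

$$p(l,t)=\frac{\|\nabla H(t)-\nabla H(l)\|}{\lambda(1+|\log\eta|)}.$$

Since $\eta$ is bounded away from zero, $p\le Ct^\kappa$ for every $\kappa\in(0,\beta)$. Also $p(0,t)$ has a positive limit for each $t>0$, so the mean of $p$ is bounded away from zero.

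### A.2 Proofs

#### A.2.1 Proof of Proposition 3

Two lemmas are needed.

**Lemma 1.** *Let $\psi_j,\Psi_j$ correspond to $k_j$, and put $u_j=\log x-\psi_j$. Then:*

- *(a) $u_1'=\Psi_1$.*
- *(b) $u_2'=A$ on $(0,x_0)$, $u_2=\log x$ beyond $x_0$, and $\|u_2'\|_\infty=A=\int\Psi_2\,dx$.*
- *(c) $\int\psi_j^2dx^\beta+\int\Psi_ju_j'\,dx=\int(\Psi_j/x)\,dx=J_j$.*

*Proof.* (a) Put $z^2=4\nu(1-\nu)x^{\beta+1}$, $\vartheta=z\,\partial_z$ and $B(z)=\int_0^1(1-s)^{\nu-1}\mathsf K_0(z\sqrt s)\,ds$, so that $k_1=2\nu(1-\nu)B$. On functions of $z\sqrt s$, $\vartheta=2s\,\partial_s$. Bessel's equation therefore gives $z^2\mathsf K_0(z\sqrt s)=2\partial_s\{\vartheta\mathsf K_0(z\sqrt s)\}$. Since $\vartheta\mathsf K_0\to-1$ at zero, integration by parts yields

$$z^2B-\vartheta^2B=\int_0^1(1-s)^\nu z^2\mathsf K_0(z\sqrt s)\,ds=2+2\nu\vartheta B.$$

Using $x\partial_x=\tfrac12(\beta+1)\vartheta$, this gives

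$$x\psi_1'=-\tfrac12\vartheta(\vartheta+2\nu)B=1-\tfrac12z^2B=1-x\Psi_1.$$

(b) On $(0,x_0)$, $\psi_2=\log(x/x_0)+(1+1/\beta)(1-x/x_0)$, so $u_2'=A>1/x_0$. Direct integration gives $\int\Psi_2\,dx=x_0^{\beta+1}/\{(\beta+1)^2(\beta+2)\}$, which equals $A$ by the choice of $x_0$.

(c) The function $\mathsf K_0$ is logarithmic at zero, $\vartheta\mathsf K_0$ is bounded, and both decay exponentially. Splitting the integral for $B$ at $s=1/2$ shows that $k_1$ and $\psi_1$ are $O(|\log x|)$ at zero and $O(x^{-\beta-1})$ at infinity. The same bounds hold for $k_2$ and $\psi_2$. Boundary terms therefore vanish in

$$\int\psi_j^2dx^\beta=-\int\psi_j\Psi_j'\,dx=\int\Psi_j(1/x-u_j')\,dx.$$

The value $\int(\Psi_2/x)\,dx=J_2$ is elementary. For $j=1$, the formula $\int_0^\infty z^{2\nu-1}\mathsf K_0(z)\,dz=4^{\nu-1}\Gamma(\nu)^2$ and a beta integral give

$$\int\frac{\Psi_1}x\,dx=\frac{\nu(1-\nu)^2\,\Gamma(\nu)^3\,\Gamma(1-\nu)}{\{\nu(1-\nu)\}^\nu}=J_1.\qquad\square$$

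Now fix a local sequence, and let $H$ denote its cumulative hazard. Write $b=b_j$, $N=N_j$ and $f=f_{j,K}$. In both cases $b\to0$ and $Nb^2\to\infty$. For $j=1$, take $X$ beyond the support of $k_{1,K}$. For $j=2$, take $X=3x_0/2$.

Chebyshev's inequality and monotonicity give $F(bx)/N\to x^\beta$ in probability, locally uniformly. Likewise, the number of untruncated units censored by age $bx$, divided by $nqg_0b$, tends to $x$.

Also $\check n/n\to q$, and $\check g\to g_0$ because $m_um^{-1/4}\to\infty$. It follows that $\check b/b\to1$, $\check\beta\to\beta$ and $F(\check b)/N\to1$. Hence, uniformly over censored units with $t_i\le Xb$,

$$\pi_i=g_0bH(b)\{f(t_i/b)+o_p(1)\}. \tag{3}$$

In Algorithm 2, $\sum_i\pi_i=m\{1-1/K+o_p(1)\}$. The budget is thus exhausted with probability tending to zero, and the stopping rule can be ignored.

Let $Y(t)=\#\{i:l_i=0,\ t_i\ge t\}$, $Y_0=Y(0)$ and

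$$Z(x)=\sqrt N\,\{(\check n/Y_0)\check H(bx)-H(bx)\}/H(b).$$

**Lemma 2.** *We have $\sup_{x\le X}|Z(x)|=O_p(1)$. If $\psi$ is absolutely continuous with compact support in $(0,X)$ and $\Psi(x)=\int_x^\infty\psi\,dx^\beta$, then*

$$\int\psi\,dZ\xrightarrow{d}\mathcal N\Big(0,\ \int\psi^2dx^\beta+\int\frac{\Psi^2}{f}\,dx\Big).$$

*Proof.* Let $\mathcal F$ be generated by the full data and $m_u$. Put $\Delta=\check n-Y_0$ and $D(t)=\sum_{l_i=0}(w_i-1)1\{t_i<t\}$. Then $\check Y=Y+\Delta-D$ and

$$\frac{\check n}{\check Y}=\frac{Y_0}{Y}+\frac{\Delta(Y-Y_0)}{Y(Y+\Delta)}+\frac{\check nD}{\check Y(Y+\Delta)}. \tag{4}$$

All bounds below are on $[0,Xb]$, where $1-Y/Y_0=O_p\{b+H(b)\}$.

If $q=1$, then $\Delta=0$. Otherwise $\Delta/n=O_p(m^{-1/2})$ and $N\asymp m/b$. The middle term of (4), multiplied by $\sqrt N$, is then $O_p(b^{1/2}+b^{\beta-1/2})=o_p(1)$.

Given $\mathcal F$, $D(t)$ has mean zero. Its variance is at most the sum of $1/\pi_i$ over untruncated units censored by age $Xb$, which is $O_p(n^2/N)$ by (3). Hence $\int_0^{Xb}|D|\,dF=O_p(n\sqrt N)$. By monotonicity, $\check Y/Y_0\to1$ uniformly.

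Let $W=F-\int Y\,dH$ be the failure martingale. Lenglart's inequality gives $W=O_p(\sqrt N)$ and $\int(Y_0/Y-1)\,dW=o_p(\sqrt N)$ uniformly. Integrating (4) against $dF$ now gives, uniformly in $x\le X$,

$$Z(x)=N^{-1/2}\Big\{W(bx)+Y_0^{-1}\int_0^{bx}D\,dF\Big\}+o_p(1).$$

This proves the first claim.

The term $\int\psi(t/b)\,dW$ is $\mathcal F$-measurable. It is a sum of independent, bounded, centered variables with total variance $N\{\int\psi^2dx^\beta+o(1)\}$, so it is asymptotically normal.

The other term equals $\sum(w_i-1)e_i$, summed over untruncated units censored by age $Xb$, where uniformly

$$e_i=Y_0^{-1}\int_{t>t_i}\psi(t/b)\,dF=H(b)\{\Psi(t_i/b)+o_p(1)\}.$$

By (3), $\sum e_i^2/\pi_i=N\{\int(\Psi^2/f)\,dx+o_p(1)\}$. The conditional variance differs from this by $\sum e_i^2$ under Bernoulli sampling, and by $(\sum e_i)^2/m_u=O_p(Nb)$ under uniform draws. Both corrections are $o_p(N)$. Each independent draw contributes $O_p(1/b)=o_p(\sqrt N)$, uniformly. The conditional Lindeberg theorem therefore gives a normal limit independent of the first. $\square$

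*Proof of Proposition 3.* Let $\hat k(x)=k_{j,K}(xb/\check b)$, computed at $\check\beta$, and let $\hat\psi=-(\hat k+x\hat k'/\beta^*)$. Since $\int\hat\psi(t/b)\,dH=0$ exactly,

$$\sqrt N(\hat\beta-\beta^*)=\frac{\beta^*\int\hat\psi\,dZ}{\int k_{j,K}\,dx^\beta+o_p(1)}.$$

Let $\psi$ correspond to $k_{j,K}$. Consistency of $\check b$ and $\check\beta$ gives $\|\hat\psi'-\psi'\|_{L^1}\to0$ in probability. For $j=2$, this uses $k_2(x_0)=k_2'(x_0)=0$. Integration by parts and the first claim of Lemma 2 allow $\hat\psi$ to be replaced by $\psi$. The second claim gives the stated normal limit.

As $K\to\infty$, the cutoff tends to one, and $x$ times its derivative is $O(1/K)$. By dominated convergence, $\int\psi^2dx^\beta\to\int\psi_j^2dx^\beta$ and $\int(\Psi/x)\,dx\to J_j$. Similarly, $\int(\Psi^2/f_{j,K})\,dx$ tends to $\int\Psi_1^2dx$ for $j=1$ and to $A^2$ for $j=2$. Lemma 1 gives $V_{j,K}\to J_j/J_j^2$. $\square$

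#### A.2.2 Proofs of Theorems 1 and 2

The loss in (2) is bounded and continuous, and Proposition 3 holds along every local sequence. Letting $K\to\infty$ proves both upper bounds.

For the lower bounds, we change $\beta$ while adjusting $G$ so that the failure density barely changes beyond ages of order $b$. Write $E_c$ for expectation given that a unit is censored, and $L=\log(1/b)$. A dot denotes $\partial/\partial\epsilon$.

**Lemma 3.** *Under Assumptions 1–2, let $L\asymp\log(\mu/m)$, $N=q\mu b^\beta$ and $a=o(b)$. Let $u$ be Lipschitz on $[0,\infty)$ and equal to $\log x$ for large $x$, and put $\phi=\log x-u$. There is a path $(\beta+\epsilon,\lambda_\epsilon,G_\epsilon)$, $|\epsilon|\le a$, eventually contained in every $\mathcal U_n(\rho)$, on which the following hold uniformly.*

*(a) The failure indicators and failure records have Fisher information $N\{\int\phi^2dx^\beta+o(1)\}$.*

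*(b) The score $\zeta$ of one record, conditional on its being censored, satisfies*

$$E_c\zeta^2=\frac q{\alpha g_0b}\Big\{\int u'^2dx+o(1)\Big\}.$$

*Moreover, $E_c(t^\kappa\zeta^2)$ is $o(1/b)$ for $\kappa>0$ and $O(L^2)$ for $\kappa>1$.*

*(c) If $q=1$, then $\|\zeta\|_\infty\le\{\|u'\|_\infty+o(1)\}/(g_0b)$.*

*Proof.* Let $Q$ be the law of the entry age, and $\omega_\epsilon=\log\int e^{-\epsilon u(l/b)}Q(dl)$. Define

$$Q_\epsilon(dl)=e^{-\epsilon u(l/b)-\omega_\epsilon}Q(dl),\qquad h_\epsilon(t)=e^{\omega_\epsilon}(t/b)^\epsilon h(t),$$

$$g_\epsilon(t\mid l)=g(t\mid l)+\frac\epsilon b\,u'(t/b)+\{h(t)-h_\epsilon(t)\}1\{t>b\}.$$

Any remaining censoring mass is placed at $\tau$. The hazard $h_\epsilon$ is Weibull with shape $\beta+\epsilon$.

On $[0,\tau]$, we have $u(t/b)=O(L)$ and $|u'(t/b)|/b\le C/\max(t,b)$. Also $\dot\omega_\epsilon=O(L)$, and for $t>b$, $|\dot h_\epsilon|\le CLt^{\beta-1}=o(1/b)$. Thus $g_\epsilon-g\to0$ uniformly. Since $g\ge g_{\min}$ and $aL\to0$, the path is valid and eventually lies in $\mathcal U_n(\rho)$.

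Let $y_\epsilon(dl,t)=Q_\epsilon(dl)\exp\{-\int_l^t(h_\epsilon+g_\epsilon)\}$, for $l<t$, be the at-risk measure. By construction,

$$\frac{dy_\epsilon}{dy_0}=\exp\{-\epsilon u(t/b)-\omega_\epsilon-\Lambda_\epsilon\},\qquad\Lambda_\epsilon=\int_{l\wedge b}^{t\wedge b}(h_\epsilon-h),$$

and $\dot\Lambda_\epsilon=O\{LH(b)\}$.

(a) The failure density $h_\epsilon y_\epsilon$ has score $\phi(t/b)-\dot\Lambda_\epsilon$. The total mass of $y_\epsilon(\cdot,bx)$ tends to $q$, so dominated convergence gives

$$nE\{\delta\,\phi(t/b)^2\}=N\Big\{\int\phi^2dx^\beta+o(1)\Big\}.$$

Also $nE(\delta\dot\Lambda_\epsilon^2)=O\{\mu L^2H(b)^2\}=o(N)$. Finally, $\dot\alpha_\epsilon=-E\{\delta(\phi-\dot\Lambda_\epsilon)\}=O\{LH(b)\}$, so the outcomes $\delta_i=0$ contribute $n\dot\alpha_\epsilon^2/\alpha_\epsilon=o(N)$.

(b), (c) The censored density is $g_\epsilon y_\epsilon$ for $t<\tau$, with mass $y_\epsilon$ at $\tau$. Therefore

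$$\zeta=\frac{b^{-1}u'(t/b)-\dot h_\epsilon(t)1\{t>b\}}{g_\epsilon(t\mid l)}\,1\{t<\tau\}+O(L).$$

The term containing $u'$ has second moment

$$\frac1{\alpha_\epsilon b}\int_0^{\tau/b}u'(x)^2\int\frac{y_\epsilon(dl,bx)}{g_\epsilon(bx\mid l)}\,dx.$$

The inner integral is bounded and tends to $q/g_0$, because $Q(0,bx)\to0$. The other terms have second moment $O\{L^2(1+\int_b^\tau t^{2\beta-2}dt)\}=o(1/b)$. This proves the formula for $E_c\zeta^2$. In the same way,

$$E_c(t^\kappa\zeta^2)\le C\int_0^\tau\frac{t^\kappa\,dt}{\max(t,b)^2}+CL^2\Big(1+\int_b^\tau t^{\kappa+2\beta-2}dt\Big),$$

which gives the rest of (b). For (c), use $g_\epsilon\to g_0$ on bounded ranges of $t/b$. Outside these ranges, use $u'(x)=1/x$ and $g_\epsilon\ge g_{\min}/2$. $\square$

We use the van Trees inequality (Gill and Levit, 1995). Suppose the likelihood is absolutely continuous in $\epsilon$, with mean-zero score and Fisher information at most $I$. Under the prior density $a^{-1}\cos^2\{\pi\epsilon/(2a)\}$ on $[-a,a]$, every estimator has Bayes mean squared error at least $(I+\pi^2/a^2)^{-1}$.

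Take $a^2=M/(4N)$, which is $o(b^2)$ when $Nb^2\to\infty$. Projecting $T$ onto $[\beta-a,\beta+a]$ makes $N(T-\beta^*)^2$ no larger than the original truncated loss. Consequently,

$$\sup_{|\epsilon|\le a}E\min\{N(T-\beta^*)^2,M\}\ge(I/N+4\pi^2/M)^{-1}. \tag{5}$$

Given the failure data, the censored records are independent and identically distributed. A unit retained with probability $\pi_i(l,t)$, with $\bar\pi_i=E_c\pi_i$, adds conditional information

$$E_c(\pi_i\zeta^2)+\frac{\{E_c(\pi_i\zeta)\}^2}{1-\bar\pi_i}. \tag{6}$$

This is a standard missing-data identity; compare equation (14) of Hoshino et al. (2026). The last term is zero if $\bar\pi_i=1$. It is at most $\bar\pi_iE_c\zeta^2$, because $E_c\zeta=0$ and $\operatorname{Var}_c\pi_i\le\bar\pi_i(1-\bar\pi_i)$. By Cauchy–Schwarz, it is also at most $E_c(\pi_i\zeta^2)$ when $\bar\pi_i\le1/2$. Successive conditional scores are martingale differences, so their informations add.

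*Lower bound in Theorem 1.* Take $b=b_1$, and consider the following auxiliary experiment. Reveal the failures and the uniform draws. Give each censored unit an independent Poisson number of copies with mean $C_1m\,p(l_i,t_i)/n$, and reveal these copies too.

For a large constant $C_1$, there are at least $m$ copies with probability tending to one, uniformly on the path. Given the full data and the number of copies, the copies in random order are independent draws with probabilities proportional to $p$. The mixture scheme can thus be simulated up to total variation $o(1)$. Since the loss is bounded, it suffices to bound the risk in the auxiliary experiment.

The uniform draws add information at most $\xi mE_c\zeta^2$. Any other censored unit is revealed with probability $1-e^{-C_1mp/n}\le C_1mp/n=o(1)$. Given a revealed record, its number of copies has a parameter-free law. By (6), these units add at most $2C_1mE_c(p\zeta^2)=o(m/b)$. Since $N_1=q\xi m/(\alpha g_0b)$, Lemma 3 gives

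$$I/N_1\le\int\phi^2dx^\beta+\int u'^2dx+o(1).$$

Choose $\phi(x)=\psi_1(x)\chi(x/K)$. Then $u=\log x-\phi$ is admissible, because $u_1'=\Psi_1$ is bounded. As $K\to\infty$, the two integrals tend to $\int\psi_1^2dx^\beta+\int\Psi_1^2dx=J_1$. Now apply (5). $\square$

*Lower bound in Theorem 2.* Take $b=b_2$ and $u=u_2$. Every sequential scheme has $E\sum_i\bar\pi_i\le m$. By (6) and Lemma 3, its censored units add information at most

$$m(\|\zeta\|_\infty^2+E_c\zeta^2)\le\frac{m\{A^2+o(1)\}}{g_0^2b^2}=N_2\{A^2+o(1)\}.$$

Thus $I/N_2\le\int\psi_2^2dx^\beta+A^2+o(1)=J_2+o(1)$, uniformly over schemes. Apply (5). $\square$

#### A.2.3 Proofs of Proposition 2 and Remark 1

For Proposition 2, take $b=(m/\mu)^{1/\beta}$ and $u=\log\max(x,1)$. In the auxiliary experiment, the failures have information $O(m)$, and the copies add $O(mL^2)$ by Lemma 3(b). The rate condition says that $mb^2\to\infty$. Hence (5) applies at level $m\log^2(\mu/m)$ and gives a positive bound. $\square$

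For Remark 1, repeat Lemma 3 with $h_\epsilon=e^\epsilon h$ and $\phi=1-u$, where $u(0)=0$ and $u=1$ for large $x$. The proof is otherwise unchanged. With $\phi=e^{-x}\chi(x/K)$, the information constant $\int\phi^2dx+\int\phi'^2dx$ tends to one.

For the upper bound, use $\hat\lambda=\int\psi(t/\check b)\,d\check H\big/\int\psi(t/\check b)\,dt$ with $\psi=e^{-x}\chi(K^{-1}\log x)$. By Lemma 2 and the argument for Proposition 3, the limiting variance of $\sqrt{N_1}\log(\hat\lambda/\lambda^*)$ is $(\int\psi^2dx+\int\Psi^2dx)/(\int\psi\,dx)^2$. This also tends to one. $\square$

#### A.2.4 Proof of Proposition 1

Let $\tilde\pi_i$ be the mixture probabilities, and let $\tilde w_i$ be the total weight of unit $i$ in the weighted likelihood. Put

$$\tilde y(t)=n^{-1}\sum_i\tilde w_i1\{l_i<t\le t_i\},\qquad y(t)=P(l_i<t\le t_i).$$

After profiling out $\lambda$, the weighted log-likelihood is strictly concave in the shape. Its maximizer equates the mean log failure age with the mean of $\log t$ under the density proportional to $t^{\tilde\beta_c-1}\tilde y(t)$.

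The first mean is $\bar s+O_p(\mu^{-1/2})$, where $\bar s$ is the mean of $\log t$ under the density proportional to $t^{\beta-1}y(t)$. Since $n_1\tilde\pi_i\ge\xi$, the mean squared error of $\tilde y(t)$ is $O(1/m)$ uniformly in $t$. Concavity gives consistency, and a Taylor expansion gives

$$\tilde\beta_c-\beta=-\frac{n^{-1}\sum_{\delta_i=0}(\tilde w_i-1)\Phi_i}{\int(\log t-\bar s)^2t^{\beta-1}y(t)\,dt}+o_p(m^{-1/2}),\qquad\Phi_i=\int_{l_i}^{t_i}(\log t-\bar s)t^{\beta-1}dt. \tag{7}$$

The numerator is $n_1/n$ times a centered average of $m$ conditionally independent copies of the bounded variable $\Phi_i/(n_1\tilde\pi_i)$. With probability tending to one, $n_1\tilde\pi_i$ is bounded above as well as below. For $l_i=0$, the variable therefore tends to zero as $t_i\downarrow0$, and is bounded away from zero on some fixed age interval. Both ranges are drawn with probability bounded away from zero, so the variance is nondegenerate. The conditional central limit theorem completes the proof. $\square$
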